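# A Short Convergence Proof of Policy Iteration for Multiplicative-Noise Systems with Input Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, a short proof is given for the theorem of Wang, Zhao, Zhang, Xu and Li on model-based policy iteration for multiplicative-noise systems with input delay. The noise has conditional mean zero and conditional variance one, the weights satisfy $Q\ge0$ and $R>0$, the uncontrolled system is exactly observable, and the first gain is stabilizing. We first show that each block of the Lyapunov-type equations describes one closed-loop trajectory, on which the feedback starts after a prescribed waiting time. The stabilizing condition then follows because the tail of a convergent series tends to zero. One completion of squares shows that all gains are stabilizing and that the iterates decrease to the unique positive definite solution of the Riccati-type equations. Finally, a scalar example illustrates the iteration.

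**Index Terms:** stochastic system, linear quadratic regulation, input delay, policy iteration.

## I. Introduction

Policy iteration underlies many reinforcement learning designs for linear quadratic regulation (LQR). It replaces a Riccati equation by a sequence of linear equations. To justify it, one must show that every gain is stabilizing and that the sequence converges.

For deterministic systems, this was done by Kleinman [1] and Hewer [2]. For delay-free systems with multiplicative noise, see [3], [4] and the references therein. Newton's method for more general rational matrix equations is treated in [5], [6] by means of positive operators. There, stability is a spectral property of an operator, so an application to a delayed system must first connect that property with the delayed closed loop.

When input delay and multiplicative noise are both present, the optimal controller is a predictor feedback determined by the Riccati-ZXL equations [7]. Wang, Zhao, Zhang, Xu and Li [8, Th. 1] extended Hewer's theorem to this setting. Their proof rests on four lemmas, which involve a Lyapunov stability argument, a forward covariance system with its Kronecker matrix, and a duality between two families of Lyapunov-type equations. It also imports results on the summability of second moments and on exact observability under feedback. The same authors study the iteration in the journal article [9]; our comparisons and equation numbers refer only to [8].

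The aim of this paper is to prove the whole of [8, Th. 1] without these tools or any spectral theory of positive operators. There are two simplifications. Firstly, we realize every block of the Lyapunov operator by deterministic initial data. The definition of a stabilizing gain then applies to each block directly, which removes the covariance system and the duality. Secondly, a single series gives the existence, positive definiteness and monotonicity of the iterates, as well as the stability of the gains. Only elementary linear algebra and conditional expectation are used.

Several ingredients are known. The orthogonal decomposition and the one-step calculation in Lemma 1 come from the proof of [8, Lemma 3]. Single blocks are tested in [8, Lemma 6] with random states, after stability of the operator has been obtained by other means. The series argument is the classical Gramian argument of Lyapunov theory; see [10] for positive operators. The use of monotone Bellman operators is standard in dynamic programming [11].

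Section II states the problem and derives the stabilizing condition. Section III proves the theorem. Section IV gives an example, and Section V concludes.

*Notation:* The prime denotes transposition, $|\cdot|$ is the Euclidean norm, and $I$ is an identity matrix. Symmetric matrices are ordered by positive semi-definiteness. $\mathbb S$ is the space of matrices $X=\mathrm{diag}\{X^0,\dots,X^d\}$ with real symmetric $n\times n$ blocks. A superscript on an element of $\mathbb S$ selects a block, and a superscript on an operator denotes iteration. We set $\mathcal F_t=\sigma(w_0,\dots,w_t)$ for $t\ge0$, let $\mathcal F_t$ be trivial for $t<0$, and write $y|_t=\mathsf E[y\mid\mathcal F_t]$.

## II. Problem Statement and Preliminaries

### A. Problem Statement

The system under study is

$$x_{k+1}=(A+w_k\bar A)x_k+(B+w_k\bar B)u_{k-d},\qquad k\ge0, \tag{1}$$

with state $x_k\in\mathbb R^n$, input $u_k\in\mathbb R^m$ and delay $d\ge1$. The initial data $x_0,u_{-d},\dots,u_{-1}$ are deterministic. The scalar noise is white in the sense used in the calculations [8, (25)–(28)], namely

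$$\mathsf E[w_k\mid\mathcal F_{k-1}]=0,\qquad \mathsf E[w_k^2\mid\mathcal F_{k-1}]=1. \tag{2}$$

This covers every independent sequence with zero mean and unit variance. The performance index is

$$J=\sum_{k=0}^\infty\mathsf E[x_k'Qx_k+u_{k-d}'Ru_{k-d}],\qquad Q\ge0,\quad R>0. \tag{3}$$

**Definition 1.** A *closed-loop trajectory* of a gain $K\in\mathbb R^{m\times n}$ is a solution of (1), with arbitrary initial data, such that $u_{k-d}=-Kx_k|_{k-d-1}$ for $k\ge d$. The gain is *stabilizing* if $\mathsf E|x_k|^2\to0$ on all its closed-loop trajectories.

By induction and (2), on such a trajectory $x_k$ is square integrable and $\mathcal F_{k-1}$-measurable.

**Definition 2.** $(A,\bar A\,|\,Q^{1/2})$ is *exactly observable* if, for the system $x_{k+1}=(A+w_k\bar A)x_k$, the condition $Q^{1/2}x_k=0$ a.s. for all $k\ge0$ forces $x_0=0$.

The finite-horizon form of exact observability in [8] implies this one.

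### B. Riccati-Type Equations

For a gain $K$, define the linear operator $\mathcal L_K$ on $\mathbb S$ by

$$\begin{aligned}
(\mathcal L_KX)^{i-1}&=A'X^iA+\bar A'X^0\bar A,\qquad i=1,\dots,d,\\
(\mathcal L_KX)^{d}&=(A-BK)'X^d(A-BK)+(\bar A-\bar BK)'X^0(\bar A-\bar BK),
\end{aligned} \tag{4}$$

and put

$$C_K=\mathrm{diag}\{Q,\dots,Q,\,Q+K'RK\},\qquad \mathcal T_K(X)=\mathcal L_KX+C_K .$$

Both $\mathcal L_K$ and $\mathcal T_K$ preserve order. For $X\ge0$, let

$$\Upsilon(X)=R+B'X^dB+\bar B'X^0\bar B>0,\qquad G(X)=\Upsilon(X)^{-1}(B'X^dA+\bar B'X^0\bar A).$$

The Lyapunov-type equations of a gain $K$ are $P=\mathcal T_K(P)$. The Riccati-type equations are

$$P=\mathcal T_K(P),\qquad K=G(P). \tag{5}$$

**Remark 1.** This notation corrects two misprints in [8]. The range $i=1,\dots,d-1$ in [8, (17), (53)] leaves out one equation; the full range is used in [8, (43), (50)]. Also, the term $\bar A'P^0\bar A$ is missing from [8, (17)], although that equation is obtained as the limit of [8, (53)], which contains it.

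### C. Trajectory Representation of the Lyapunov Operator

Block $s$ of (4) has a simple meaning. It describes the system when the input is zero for the first $d-s$ steps and the feedback acts from then on. Part b) of the next lemma makes this precise.

**Lemma 1.** *Let $K$ be any gain.*

*a) For every closed-loop trajectory, there is a linear functional $V$ on $\mathbb S$ such that $\mathsf E|x_{k+d}|^2=V(\mathcal L_K^kI)$ for all $k\ge0$.*

*b) For every $c\in\mathbb R^n$ and $s\in\{0,\dots,d\}$, there is a closed-loop trajectory with $x_0=c$ such that, for all $k\ge0$,*

$$\mathsf E|x_k|^2=c'(\mathcal L_K^kI)^sc,\qquad \mathsf E[x_k'Qx_k+u_{k-d}'Ru_{k-d}]=c'(\mathcal L_K^kC_K)^sc. \tag{6}$$

*Proof.* Fix $s$, taking $s=d$ for part a). Let $\Pi_ty=y|_t$ for $t\ge-s-1$, and $\Pi_ty=0$ for $t<-s-1$. The $\Pi_t$ are nested orthogonal projections in $L^2$, acting entrywise. Hence $x_k=\Pi_{k-1}x_k$ is the sum of the vectors

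$$z_k^i=(\Pi_{k-i-1}-\Pi_{k-i-2})x_k\quad(0\le i<d),\qquad z_k^d=\Pi_{k-d-1}x_k,$$

and $\mathsf E[z_k^i(z_k^l)']=0$ for $i\ne l$. Define

$$V_k(X)=\sum_{i=0}^d\mathsf E[(z_k^i)'X^iz_k^i],\qquad X\in\mathbb S .$$

By orthogonality, $V_k(I)=\mathsf E|x_k|^2$.

Suppose that $u_{k-d}=-Kz_k^d$ at some time $k\ge0$. Then $V_k(C_K)$ is the $k$th term of (3). Moreover, (1) and (2) give

$$\Pi_tx_{k+1}=A\Pi_tx_k-BKz_k^d,\qquad k-d\le t\le k-1 .$$

Together with $\Pi_kx_{k+1}=x_{k+1}$, this yields

$$\begin{aligned}
z_{k+1}^0&=w_k\big[\bar A(z_k^0+\dots+z_k^{d-1})+(\bar A-\bar BK)z_k^d\big],\\
z_{k+1}^i&=Az_k^{i-1},\qquad 0<i<d,\\
z_{k+1}^d&=Az_k^{d-1}+(A-BK)z_k^d .
\end{aligned}$$

Substitute these into $V_{k+1}(X)$. The factor $w_k^2$ drops out by (2), and the cross terms vanish by orthogonality. The remaining weights on $z_k^0,\dots,z_k^d$ are the blocks in (4). Thus

$$V_{k+1}(X)=V_k(\mathcal L_KX)\qquad\text{for all }X\in\mathbb S. \tag{7}$$

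a) On a closed-loop trajectory, $u_{k-d}=-Kz_k^d$ for all $k\ge d$. Iterating (7) proves the claim with $V=V_d$.

b) Start from $x_0=c$ and set $u_{k-d}=-Kz_k^d$ recursively for all $k\ge0$. Explicitly,

$$u_{k-d}=\begin{cases}0,&0\le k<d-s,\\ -K\,\mathsf Ex_k,&d-s\le k<d,\\ -Kx_k|_{k-d-1},&k\ge d.\end{cases}$$

The first $d$ inputs are deterministic, so this is a closed-loop trajectory. Now (7) holds from time $0$. Since $z_0^s=c$ and $z_0^i=0$ for $i\ne s$, we obtain

$$V_k(X)=V_0(\mathcal L_K^kX)=c'(\mathcal L_K^kX)^sc .$$

Taking $X=I$ and $X=C_K$ gives (6). ∎

### D. Necessary and Sufficient Stabilizing Condition

**Lemma 2.** *Assume that $(A,\bar A\,|\,Q^{1/2})$ is exactly observable. For any gain $K$, the following are equivalent:*

*i) $K$ is stabilizing;*

*ii) $\mathcal L_K^k\to0$ as $k\to\infty$;*

*iii) $\mathcal T_K(X)\le X$ for some $X\ge0$ in $\mathbb S$.*

*In this case, $\mathcal T_K$ has a unique fixed point $S_K$, and $\mathcal T_K^k(Y)\to S_K$ for every $Y\in\mathbb S$. Furthermore, $0<S_K\le X$ for every $X$ as in iii).*

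*Proof.* We omit the subscript $K$. Note first that ii) holds as soon as $\mathcal L^kW\to0$ for one $W>0$. Indeed, every $Y\in\mathbb S$ lies between $-aW$ and $aW$ for some $a>0$, and $\mathcal L^k$ preserves order.

i) ⇔ ii). If $K$ is stabilizing, Lemma 1 b) gives $\mathcal L^kI\to0$, and ii) follows. The converse is immediate from Lemma 1 a).

ii) ⇒ iii). Since $\mathbb S$ has finite dimension, some power of $\mathcal L$ has norm less than one. Hence the series

$$S=\sum_{k=0}^\infty\mathcal L^kC \tag{8}$$

converges, and $\mathcal T(S)=S\ge0$. Also, $\mathcal T^k(Y)-S=\mathcal L^k(Y-S)\to0$ for every $Y$, so the fixed point is unique.

iii) ⇒ ii). The partial sums of (8) increase and satisfy

$$\sum_{l=0}^{k-1}\mathcal L^lC=\mathcal T^k(0)\le\mathcal T^k(X)\le X .$$

Thus (8) converges and $0\le S\le X$. By (6), $c'S^sc$ is the cost (3) of a trajectory with $x_0=c$. If this cost is zero, then $u_{k-d}=0$ and $Q^{1/2}x_k=0$ a.s. for all $k\ge0$, and exact observability gives $c=0$. Therefore $S>0$. Finally,

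$$\mathcal L^kS=\sum_{l\ge k}\mathcal L^lC\to0,$$

because this is the tail of a convergent series. So ii) holds, with $W=S$. ∎

**Remark 2.** It matters that the initial inputs in Definition 1 are arbitrary, as they are in [8]. Take $n=m=d=1$, $A=B=0$, $\bar B=Q=1$ and $\bar A=K=2$. The particular choice $u_{-1}=-Kx_0$ gives $x_k=0$ for all $k\ge1$. Yet the first Lyapunov-type equation, $P^0=4P^0+1$, has no positive solution. The trajectory in Lemma 1 b) with $s=0$ detects the instability.

## III. Iterative Optimal Control Design

The following theorem is [8, Th. 1], with the misprints of Remark 1 corrected. It also records that every step is well defined, that the limiting gain is stabilizing, and that the limit is the only positive semi-definite solution of (5).

**Theorem 1.** *Consider (1)–(3), and assume that $(A,\bar A\,|\,Q^{1/2})$ is exactly observable. Starting from a stabilizing gain $K_0$, define $P_j=\mathrm{diag}\{P_j^0,\dots,P_j^d\}$ and $K_{j+1}$, for $j\ge0$, by*

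$$P_j^{i-1}=A'P_j^iA+\bar A'P_j^0\bar A+Q,\qquad i=1,\dots,d, \tag{9}$$

$$P_j^d=(A-BK_j)'P_j^d(A-BK_j)+(\bar A-\bar BK_j)'P_j^0(\bar A-\bar BK_j)+K_j'RK_j+Q, \tag{10}$$

$$K_{j+1}=(R+B'P_j^dB+\bar B'P_j^0\bar B)^{-1}(B'P_j^dA+\bar B'P_j^0\bar A). \tag{11}$$

*Then:*

1. *every $K_j$ is stabilizing, and (9)–(10) have a unique solution in $\mathbb S$;*
2. *$0<P_{j+1}^i\le P_j^i$ for $i=0,\dots,d$ and $j\ge0$;*
3. *$P_j\to P$ and $K_j\to K$, where $(P,K)$ satisfies (5).*

*Moreover, $P>0$, the gain $K$ is stabilizing, and $P$ is the only positive semi-definite solution of (5).*

*Proof.* Equations (9)–(11) say that $P_j=\mathcal T_{K_j}(P_j)$ and $K_{j+1}=G(P_j)$. Let $X\ge0$, and let $F$ be any gain. Only the last block of $\mathcal T_F(X)$ depends on $F$, and completing the square in that block gives

$$\mathcal T_F(X)-\mathcal T_{G(X)}(X)=\mathrm{diag}\{0,\dots,0,\,(F-G(X))'\Upsilon(X)(F-G(X))\}\ge0. \tag{12}$$

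Suppose that $K_j$ is stabilizing, as is the case for $j=0$. By Lemma 2, $P_j=S_{K_j}$ exists, is unique, and is positive definite. By (12),

$$\mathcal T_{K_{j+1}}(P_j)\le\mathcal T_{K_j}(P_j)=P_j .$$

Lemma 2 with $X=P_j$ now shows that $K_{j+1}$ is stabilizing and that $0<P_{j+1}\le P_j$. Properties 1) and 2) follow by induction.

The decreasing sequence $P_j$ has a limit $P\ge0$. Since $\Upsilon(X)\ge R>0$, the map $G$ is continuous on $\{X\ge0\}$, so $K_j\to K=G(P)$. Passing to the limit in (9)–(10) gives $P=\mathcal T_K(P)$, which proves 3). Lemma 2 with $X=P$ shows that $K$ is stabilizing and that $P=S_K>0$.

Finally, let $(\tilde P,\tilde K)$ satisfy (5) with $\tilde P\ge0$. By Lemma 2, $\mathcal T_{\tilde K}^k(P)\to\tilde P$. By (12), $P=\mathcal T_K(P)\le\mathcal T_{\tilde K}(P)$, and iterating this inequality gives $P\le\tilde P$. Exchanging the two solutions gives $P=\tilde P$. ∎

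## IV. Numerical Example

The following example can be checked by hand. Let

$$n=m=d=1,\qquad A=B=1,\qquad \bar A=\bar B=\tfrac12,\qquad Q=1,\qquad R=5 .$$

The uncontrolled system is not mean-square stable, since $A^2+\bar A^2>1$. For $K_0=1$, equations (9)–(10) have the positive solution $(P_0^0,P_0^1)=(28/3,\,6)$, so $K_0$ is stabilizing by Lemma 2. The iteration proceeds as follows.

| $j$ | $K_j$ | $P_j^0$ | $P_j^1$ |
|---|---|---|---|
| 0 | $1$ | $28/3\approx9.3333$ | $6$ |
| 1 | $5/8$ | $244/39\approx6.2564$ | $48/13\approx3.6923$ |
| 2 | $41/80$ | $\approx6.0030$ | $\approx3.5023$ |
| limit | $1/2$ | $6$ | $7/2$ |

By (6) and (8), $P_j^1$ is the cost from $x_0=1$ when the feedback $K_j$ acts at once. Likewise, $P_j^0$ is the cost when it starts one step later.

## V. Conclusion

This paper has given a self-contained proof of the policy iteration theorem of [8], under its assumptions of exact observability and a stabilizing first gain. The delay enters only in Lemma 1, which realizes each block of the Lyapunov operator by a trajectory with a waiting time. The rest of the proof consists of the series (8) and the completed square (12).
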